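# A Product Rule for Rademacher Complexity, with Size-Independent Bounds for DeepONets of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

A DeepONet pairs two learned feature maps through a learned matrix. Gopalani et al. (2024) bounded the Rademacher complexity of one family of such models, and asked for a general rule expressing the complexity of a product of function classes through that of its factors. We prove such a rule. For a Hilbert-valued class, let $\mathcal C$ be the best constant in the bound $\mathcal C/\sqrt m$ on its Rademacher complexity, and let $M$ be its supremum norm. We show that for all pairs of classes,
$$\mathcal C(\mathcal F\otimes\mathcal G)\asymp M(\mathcal G)\,\mathcal C(\mathcal F)+M(\mathcal F)\,\mathcal C(\mathcal G),$$
where the tensor product carries the Frobenius norm and the constants are universal. The Frobenius norm is optimal. On any individual sample, the corresponding upper bound holds up to a factor $\log\log m$. Hence Rademacher bounds for ordinary networks with a Euclidean-bounded output layer transfer to DeepONets, whatever the depths, widths, activations and latent dimension.

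## 1 Introduction

A DeepONet (Lu et al., 2021) learns the solution operator of a differential equation using two networks. The branch net reads an input function $x$, the trunk net reads a query point $y$, and the prediction is the inner product of their outputs. Much is known about the generalization of each net separately. We ask whether this knowledge determines the complexity of the pair.

Gopalani et al. (2024) obtained the first width-independent Rademacher bound for DeepONets, by peeling the two nets simultaneously. In their discussion they pointed to a missing tool: a general formula for the Rademacher complexity of a product of function spaces in terms of the individual complexities. This paper supplies one.

**Motivation for a Product Rule.** Let $f(x)$ and $g(y)$ be the last hidden layers of the two nets, and let $\mathbf B$ and $\mathbf T$ be their output matrices. With the *head* $A=\mathbf B^\top\mathbf T=\sum_j\sigma_j\,u_j\otimes v_j$, the DeepONet computes
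$$\langle f(x),Ag(y)\rangle=\sum_j\sigma_j\langle u_j,f(x)\rangle\langle v_j,g(y)\rangle .$$
Each summand is a product of scalars and can be handled by the contraction lemma. Adding these estimates costs $\sum_j\sigma_j$. If the features were frozen, the model would be linear in $A$ and would cost only $(\sum_j\sigma_j^2)^{1/2}$. The ratio can be as large as the square root of the latent dimension. The question is whether the smaller price survives when both feature maps are learned from the same data as the head.

### 1.1 Overview of Our Main Results

Call $\mathcal C$ the *capacity* of a class if it is the best constant for which the Rademacher complexity on $m$ points is always at most $\mathcal C/\sqrt m$. Let $\mathcal C_B$ and $\mathcal C_T$ be the capacities of the branch and trunk architectures, each used as an ordinary scalar network with a unit-norm output layer. Let $M_B$ and $M_T$ be the largest norms of their features.

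**Theorem (Informal Statement of Theorem 4.1).** *For any two architectures, the DeepONets with $\|A\|_F\le a$ have capacity $a(M_T\mathcal C_B+M_B\mathcal C_T)$, up to universal constants in both directions.*

**Theorem (Informal Statement of Theorem 4.3).** *The upper bound holds on each individual sample, with empirical Rademacher complexities in place of capacities, at the cost of a factor $\log\log m$.*

The second theorem covers data-dependent bounds and classes with rates slower than $m^{-1/2}$. We also derive a generalization bound for training on $N$ input functions with $P$ query points each. In it, the trunk's capacity and the head's Frobenius norm enter only at the rate $1/\sqrt{NP}$.

## 2 Related Works

Generalization bounds for operator networks based on covering numbers, such as those of Lanthaler et al. (2022), Weihs & Schaeffer (2026) and Yang et al. (2026), grow with the number of parameters. For ordinary networks, width-independent bounds are given by Golowich et al. (2018), Sellke (2024) and Shamir (2026). These serve as inputs to our results.

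For bounded scalar classes, a product rule follows from contraction and polarization, and Mendelson (2014) treats unbounded scalar products. For inner products of two encoders, Zhao & Li (2026, Lemma 3) sum the scalar rule over coordinates and obtain a bound linear in the latent dimension. Applied along singular vectors, that argument gives the nuclear norm of the head.

The vector contraction inequality and chain rule of Maurer (2016; 2014) attach an independent multiplier to every coordinate of every feature vector. The resulting average is not controlled by the capacity. For the class $\{x\mapsto Wx:\|W\|\le1\}$ on the unit ball of $\mathbb R^p$ it can be of order $p/\sqrt m$, while the capacity is $1$. The inequality of Foster & Rakhlin (2019) has explicit factors in the dimension and in $\log m$. Our formula has the shape of the inequality of Chevet (1978), which concerns rank-one bilinear forms in a Gaussian matrix.

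### 2.1 Comparison to Gopalani et al. (2024)

Their Rademacher bound assumes equal depths $n$, no biases, and homogeneous activations satisfying a product contraction condition, such as the absolute value. It contains a factor $2^{n-1}$, which they cancel by using a Huber loss with $\delta=2^{-(n-1)}$. Our theorems assume nothing about the architectures and allow any Lipschitz loss.

The bound also improves within their setting. Suppose that $\|A\|_F\le a$, and that each hidden layer has spectral norm at most $1$ and Frobenius norm at most $\sqrt r$. Over this class their capacity bound is $a(2r)^{n-1}$, while Corollary 4.5 gives $O(a\sqrt n\,r^{(n-1)/2})$. The reason is that the complexities of the two nets add instead of multiplying.

**Notation.** Hilbert spaces are real. We write $\|\cdot\|$ for Hilbert and spectral norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. We identify $u\otimes v$ with the operator $z\mapsto\langle v,z\rangle u$, and write $\odot$ for the coordinatewise product. The symbol $\lesssim$ hides a universal constant. The vector $\epsilon$ has independent uniform signs and $\xi$ is standard Gaussian. For $U\subset\mathbb R^m$,
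$$w(U)=\mathbb E\sup_{t\in U}\langle\xi,t\rangle,\qquad b(U)=\mathbb E\sup_{t\in U}\langle\epsilon,t\rangle .$$
Suprema that are averaged over data are assumed measurable.

## 3 The Mathematical Setup

**Definition 1 (Rademacher Complexity and Capacity).** For a nonempty class $\mathcal F$ of maps from a set $\mathcal X$ to a Hilbert space, and a sample $x_1,\dots,x_m$ (repetitions allowed), put
$$\hat{\mathcal R}_m(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\Big\|\sum_{i=1}^m\epsilon_if(x_i)\Big\|,$$
$$\mathcal C(\mathcal F)=\sup_{m,\;x_1,\dots,x_m}\sqrt m\,\hat{\mathcal R}_m(\mathcal F),\qquad M(\mathcal F)=\sup_{f,x}\|f(x)\| .$$

Thus $\hat{\mathcal R}_m(\mathcal F)$ is the usual empirical Rademacher complexity of the scalar class $\{\langle u,f\rangle:f\in\mathcal F,\ \|u\|\le1\}$. Taking $m=1$ shows that $M(\mathcal F)\le\mathcal C(\mathcal F)$.

**Definition 2 (Product Classes and DeepONets).** Let $\mathcal F$ consist of maps $\mathcal X\to H_1$ and $\mathcal G$ of maps $\mathcal Y\to H_2$. On $\mathcal X\times\mathcal Y$ define
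$$\mathcal F\otimes\mathcal G=\{(x,y)\mapsto f(x)\otimes g(y):f\in\mathcal F,\ g\in\mathcal G\},$$
with values measured in the Frobenius norm, and
$$\mathcal D_a=\{(x,y)\mapsto\langle f(x),Ag(y)\rangle:f\in\mathcal F,\ g\in\mathcal G,\ \|A\|_F\le a\}.$$

By duality, $\hat{\mathcal R}_m(\mathcal D_a)=a\,\hat{\mathcal R}_m(\mathcal F\otimes\mathcal G)$ on every sample.

**Definition 3 (Generalization Gap).** Let $G^\star(x,y)$ be an integrable target and $\ell:\mathbb R\to\mathbb R$ a loss. For a predictor $h$, let $\mathcal L(h)$ and $\hat{\mathcal L}(h)$ be the population and training averages of $\ell(G^\star-h)$. The gap of a class $\mathcal H$ is
$$\mathrm{Gap}(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\big[\mathcal L(h)-\hat{\mathcal L}(h)\big].$$
All our bounds also hold with $\mathcal L$ and $\hat{\mathcal L}$ exchanged.

## 4 Results

### 4.1 First Main Result: A Two-Sided Product Rule

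**Theorem 4.1 (Product Rule for Capacity).** *There is a universal constant $K\ge1$ such that, for any two Hilbert-valued classes of finite capacity,*
$$\tfrac12\big[M(\mathcal G)\mathcal C(\mathcal F)+M(\mathcal F)\mathcal C(\mathcal G)\big]\le\mathcal C(\mathcal F\otimes\mathcal G)\le K\big[M(\mathcal G)\mathcal C(\mathcal F)+M(\mathcal F)\mathcal C(\mathcal G)\big].$$

No smaller measure of the head can replace the Frobenius norm, even if the head is frozen.

**Proposition 4.2 (Optimality of the Frobenius Norm).** *For every nonzero matrix $A$ there are classes with $M(\mathcal F)=M(\mathcal G)=\mathcal C(\mathcal F)=\mathcal C(\mathcal G)=1$ such that $\{\langle f,Ag\rangle:f\in\mathcal F,\ g\in\mathcal G\}$ has capacity at least $\sqrt{2/\pi}\,\|A\|_F$.*

Since $\mathcal F\otimes\mathcal G$ is again Hilbert-valued, Theorem 4.1 can be iterated. If $M(\mathcal F_j)\le1$ for all $j$, applying it along a balanced binary tree gives
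$$\mathcal C(\mathcal F_1\otimes\cdots\otimes\mathcal F_k)\le K^{\lceil\log_2k\rceil}\sum_{j=1}^k\mathcal C(\mathcal F_j).\tag{1}$$
This covers operator networks with several branches (Jin et al., 2022), with a constant polynomial in their number.

### 4.2 Second Main Result: A Product Rule on Every Sample

**Theorem 4.3 (Product Rule for Empirical Complexity).** *Fix a sample $(x_i,y_i)_{i\le m}$ on which $\|f(x_i)\|\le M_1$ and $\|g(y_i)\|\le M_2$ for all $f\in\mathcal F$ and $g\in\mathcal G$. Let $p=\min\{m,\dim H_1,\dim H_2\}$. Then, on this sample,*
$$\hat{\mathcal R}_m(\mathcal F\otimes\mathcal G)\lesssim\log\log(p+15)\,\big[M_2\hat{\mathcal R}_m(\mathcal F)+M_1\hat{\mathcal R}_m(\mathcal G)\big].$$

For bounded classes, averaging over the sample gives the same rule for average Rademacher complexities under any distribution. The theorem also transfers bounds with slower rates to DeepONets. An example is the width-independent bound of Shamir (2026), which allows $\tanh$ activations.

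### 4.3 Size-Independent Generalization Bounds for DeepONets

**Theorem 4.4 (Generalization Error).** *Let $\ell$ be $\lambda$-Lipschitz, and put $\mathcal C_*=M(\mathcal G)\mathcal C(\mathcal F)+M(\mathcal F)\mathcal C(\mathcal G)$.*

*(a) For $m$ i.i.d. pairs $(x_i,y_i)$ from any distribution,*
$$\mathrm{Gap}(\mathcal D_a)\le\frac{2K\lambda a\,\mathcal C_*}{\sqrt m}.$$

*(b) Let the population law be $\mu\times\nu$. Draw $x_1,\dots,x_N$ from $\mu$ and, for each of them, $P$ query points from $\nu$, all independently. Let $\mathcal D_{a,a_0}\subset\mathcal D_a$ be the subclass with $\|A\|\le a_0$. Then*
$$\mathrm{Gap}(\mathcal D_{a,a_0})\le\frac{2\lambda a_0M(\mathcal G)\mathcal C(\mathcal F)}{\sqrt N}+\frac{2K\lambda a\,\mathcal C_*}{\sqrt{NP}} .$$

For a concrete instance, take a bias-free branch net of depth $q_B$ whose hidden layers satisfy $\|\mathbf B_k\|_F\le\phi_k$ and $\|\mathbf B_k\|\le\psi_k\le\phi_k$. Put
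$$F_B=\prod_{k<q_B}\phi_k,\qquad S_B=\prod_{k<q_B}\psi_k,\qquad\Delta_B=\sum_{d=0}^{q_B-1}\prod_{k\le d}\frac{\psi_k}{\phi_k}\le q_B .$$
Define $F_T$, $S_T$ and $\Delta_T$ in the same way for a trunk net of depth $q_T$.

**Corollary 4.5 (ReLU DeepONets).** *For ReLU activations, arbitrary widths and depths, and any sample,*
$$\hat{\mathcal R}_m(\mathcal D_a)\lesssim\frac am\Big(\sqrt{\Delta_B}\,F_BS_T+\sqrt{\Delta_T}\,F_TS_B\Big)\Big(\sum_{i=1}^m\|x_i\|^2\|y_i\|^2\Big)^{1/2}.$$
*With $q_B,q_T$ in place of $\Delta_B,\Delta_T$, this holds for all positively homogeneous $1$-Lipschitz activations.*

## 5 Discussion

A Siamese network ties the weights of its two nets, so it is a subclass of $\mathcal D_a$ with $\mathcal G=\mathcal F$. Our upper bounds therefore apply to it, which addresses another question of Gopalani et al. (2024). By symmetrization, the same observation gives dimension-free estimation of the second moments of learned features:
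$$\mathbb E\sup_{f\in\mathcal F}\Big\|\frac1m\sum_if(x_i)\otimes f(x_i)-\mathbb E\,f(x)\otimes f(x)\Big\|_F\le\frac{4K\,M(\mathcal F)\,\mathcal C(\mathcal F)}{\sqrt m}.$$

Two points remain open. We do not know whether the factor $\log\log(p+15)$ in Theorem 4.3 is necessary. Also, $K$ inherits the constant of the majorizing measure theorem, so our bounds identify the correct scaling but are not numerically sharp.

## 6 Methods

**Outline of the Proof Techniques.** Theorem 4.1 takes three steps.

1. We write the DeepONet as the expected product of a random projection of the branch and a *bounded martingale* built from the trunk. The martingale reveals the singular directions of the head in decreasing order.
2. We chain the branch projection so that its $k$-th increment depends only on the first $2^k$ directions.
3. By the martingale property, this increment interacts only with $2^k$ directions of the trunk. Their complexity matches the chaining cost already being paid at that level.

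Representing inner products by bounded functions is an idea from proofs of Grothendieck's inequality, and our martingale is a Gaussian analogue of the Riesz products in Blei (2014). Combining majorizing measures with concentration for each increment follows Maurer (2014). The new ingredient is the adaptation of the chain to the martingale.

For Theorem 4.3 we extract the dyadic scales of the head one at a time, using a map from the plane to a cone. Its Lipschitz constant is exactly one, so no loss accumulates across scales. The scales are then recombined by random subsampling, in the spirit of Indyk & Woodruff (2005).

Besides symmetrization, scalar contraction, Khintchine's inequality and Kirszbraun's extension theorem, we use the following results.

- **(T1) Gaussian comparison** (Sudakov–Fernique; see Chatterjee, 2005). Suppose that $\|s_\theta-s_{\theta'}\|\le\|t_\theta-t_{\theta'}\|$ for all $\theta,\theta'$ in a finite set. Then $\mathbb E\max_\theta(\langle\xi,s_\theta\rangle-c_\theta)\le\mathbb E\max_\theta(\langle\xi',t_\theta\rangle-c_\theta)$ for all reals $c_\theta$, where $\xi,\xi'$ are standard Gaussian. In particular, $1$-Lipschitz maps do not increase $w$.
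- **(T2) Gaussian concentration** (Boucheron et al., 2013). If $\varphi$ is $\lambda$-Lipschitz, then $\Pr(\varphi(\xi)>\mathbb E\varphi(\xi)+t)\le e^{-t^2/2\lambda^2}$ for $t>0$, and $\operatorname{Var}\varphi(\xi)\le\lambda^2$.
- **(T3) Majorizing measures** (Talagrand, 2014). Every bounded $U\subset\mathbb R^m$ has subsets $U_n$ with $|U_n|\le2^{2^n}$ and $\sup_{t\in U}\sum_{n\ge0}2^{n/2}\operatorname{dist}(t,U_n)\lesssim w(U)$.
- **(T4) The Bernoulli theorem** (Bednorz & Latała, 2014). Every bounded $U\subset\mathbb R^m$ lies in a sum $U'+U''$ with $\sup_{t\in U'}\|t\|_1\lesssim b(U)$ and $w(U'')\lesssim b(U)$.

Given a sample, write
$$U_{\mathcal F}=\{(\langle u,f(x_i)\rangle)_{i\le m}:f\in\mathcal F,\ \|u\|\le1\},$$
and define $U_{\mathcal G}$ likewise. Then $m\hat{\mathcal R}_m(\mathcal F)=b(U_{\mathcal F})\le\sqrt{\pi/2}\,w(U_{\mathcal F})$, by Jensen's inequality.

**Lemma 6.1 (Weighted Samples).** *For every sample and every $c\in\mathbb R^m$, we have $w(c\odot U_{\mathcal F})\le\mathcal C(\mathcal F)\|c\|$.*

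*Proof.* We may assume $\mathcal C(\mathcal F)<\infty$, so that $\varphi(z)=\sup_f\|\sum_iz_if(x_i)\|$ is a seminorm on $\mathbb R^m$. Form a new sample by repeating each $x_i$ exactly $\lfloor nc_i^2\rfloor$ times. Let $z^{(n)}_i$ be $n^{-1/2}$ times the sum of the signs attached to these copies. By the definition of capacity, $\mathbb E\varphi(z^{(n)})\le\mathcal C(\mathcal F)\|c\|$. Since $z^{(n)}$ converges in law to $c\odot\xi$, Fatou's lemma gives the claim. ∎

The next two propositions are proved in Appendices A and B.

**Proposition 6.2 (Adapted Chaining).** *Fix a sample and let $\rho=\sup_f(\sum_i\|f(x_i)\|^2)^{1/2}$. If $\rho$ and $\mathcal C(\mathcal G)$ are finite, then*
$$\mathbb E\sup_{f,g}\Big\|\sum_i\xi_if(x_i)\otimes g(y_i)\Big\|_F\lesssim M(\mathcal G)\,w(U_{\mathcal F})+\mathcal C(\mathcal G)\,\rho .$$

**Proposition 6.3 (Dyadic Quadratic Forms).** *Let $U\subset\mathbb R^m$ be bounded, with $[-1,1]U\subset U$. Suppose that for each $\theta\in\{\pm1\}^m$ we are given integers $p_0,\dots,p_J\ge0$ and vectors $z_i^k\in\mathbb R^{p_k}$, all depending on $\theta$, such that*

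1. *$\sum_k\|z_i^k\|^2\le1$ for each $i\le m$;*
2. *$\sum_k4^{-k}p_k\le5$;*
3. *$\big(\sum_k\langle u^k,z_i^k\rangle\big)_{i\le m}\in\big(\sum_k\|u^k\|^2\big)^{1/2}U$ for all $u^k\in\mathbb R^{p_k}$.*

*Put $h_i(\theta)=\sum_k2^{-k}\|z_i^k\|^2$. Then $|\mathbb E\langle\epsilon,h(\epsilon)\rangle|\lesssim b(U)\log(J+2)$.*

**Proof of Theorem 4.1.** Lemma 6.1 gives $w(U_{\mathcal F})\le\mathcal C(\mathcal F)\sqrt m$, and clearly $\rho\le M(\mathcal F)\sqrt m$. The upper bound follows from Proposition 6.2 and the comparison of Rademacher and Gaussian averages.

For the lower bound, fix $g$ and $y$, and use samples $(x_i,y)_{i\le m}$. Since
$$\Big\|\sum_i\epsilon_if(x_i)\otimes g(y)\Big\|_F=\|g(y)\|\,\Big\|\sum_i\epsilon_if(x_i)\Big\|,$$
we get $\mathcal C(\mathcal F\otimes\mathcal G)\ge M(\mathcal G)\mathcal C(\mathcal F)$. Exchange the two classes and average the two inequalities. ∎

**Proof of Proposition 4.2.** Let $A=\sum_{j\le p}\sigma_ju_j\otimes v_j$ be a singular value decomposition, and take $\mathcal X=\mathcal Y=\{1,\dots,p\}$. Let $\mathcal F$ contain all maps with $f(j)\in\{\pm u_j\}$, and let $\mathcal G$ contain only $g(j)=v_j$. By orthonormality and Jensen's inequality, both capacities equal $1$.

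Let $\mathcal H$ be the class in the statement. Lemma 6.1 for $\mathcal H$, with points $(j,j)$ and weights $\sigma_j$, gives $\mathbb E\sum_j\sigma_j^2|\xi_j|\le\mathcal C(\mathcal H)\|A\|_F$. The left side is $\sqrt{2/\pi}\,\|A\|_F^2$. ∎

**Proof of Theorem 4.3.** Rescale so that $M_1=M_2=1$. Put $U=\frac12(U_{\mathcal F}+U_{\mathcal G})$ and $J=\lceil\log_2p\rceil$.

For each sign vector $\theta$, choose $f$ and $g$ such that the Frobenius norm of $Y=\sum_i\theta_if(x_i)\otimes g(y_i)$ is at least half its supremum. Write $Y=\|Y\|_F\sum_j\sigma_ju_j\otimes v_j$ in singular value form. There are at most $p$ terms (none if $Y=0$), and $\sum_j\sigma_j^2\le1$.

Round $\sigma_j$ up to the nearest $\sigma_j^+\in\{1,\frac12,\dots,2^{-J}\}$. Then $\sum_j(\sigma_j^+)^2\le4+p4^{-J}\le5$. With $z_{ij}^\pm=\frac12(\langle u_j,f(x_i)\rangle\pm\langle v_j,g(y_i)\rangle)$, we have
$$\|Y\|_F\le\sum_j\sigma_j^+\langle u_j,Yv_j\rangle=\sum_i\theta_i\sum_j\sigma_j^+\big[(z_{ij}^+)^2-(z_{ij}^-)^2\big].$$

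For either choice of sign, collect the coordinates $z_{ij}^\pm$ with $\sigma_j^+=2^{-k}$ into a vector $z_i^k$. Condition 2 of Proposition 6.3 was just checked, and conditions 1 and 3 follow from orthonormality. Apply that proposition to each sign, and use $b(U)=\frac m2[\hat{\mathcal R}_m(\mathcal F)+\hat{\mathcal R}_m(\mathcal G)]$. ∎

**Proof of Theorem 4.4.** Part (a) follows from symmetrization, contraction and Theorem 4.1.

For (b), let $\bar{\mathcal L}(h)=\frac1N\sum_n\mathbb E_y\,\ell((G^\star-h)(x_n,y))$. Conditionally on the $x_n$, the $NP$ training pairs are independent and $\hat{\mathcal L}$ has mean $\bar{\mathcal L}$. The argument for (a) therefore bounds $\mathbb E\sup_h[\bar{\mathcal L}-\hat{\mathcal L}]$ by the second term.

To bound $\mathbb E\sup_h[\mathcal L-\bar{\mathcal L}]$, move $\mathbb E_y$ outside the supremum. For fixed $y$, each predictor has the form $\langle f(\cdot),u\rangle$ with $\|u\|\le a_0M(\mathcal G)$. Symmetrization and contraction over $x_1,\dots,x_N$ give the first term. ∎

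**Proof of Corollary 4.5.** First restrict both inputs to unit balls, where $M(\mathcal F)\le S_B$. For ReLU, Sellke (2024, Theorem 1) states that $\mathcal C(\mathcal F)\le15\sqrt{\Delta_B}\,F_B$. For positively homogeneous $1$-Lipschitz activations, Golowich et al. (2018, Theorem 1) states that $\mathcal C(\mathcal F)\le(1+\sqrt{2q_B\log2})F_B$. The same bounds hold for the trunk, so Theorem 4.1 bounds the capacity of $\mathcal D_a$ on unit balls.

For a general sample, normalize the inputs by homogeneity and apply Lemma 6.1 to $\mathcal D_a$ with $c_i=\|x_i\|\|y_i\|$. ∎

## Appendix A: Proof of Proposition 6.2

The case $M(\mathcal G)=0$ is trivial, so rescale to $M(\mathcal G)=1$. Then $\mathcal C(\mathcal G)\ge1$. Choose an integer $n_0\ge0$ such that $\kappa=2^{n_0/2}$ lies in $[\mathcal C(\mathcal G),\sqrt2\,\mathcal C(\mathcal G)]$, and put
$$\Gamma=w(U_{\mathcal F})+\kappa\rho .$$
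We must bound the expectation by a constant multiple of $\Gamma$. The objects built in Steps 1 and 2 do not depend on the particular predictor.

**Step 1: Finite sets of increments.** Let $U_n$ be the sets given by (T3) for $U_{\mathcal F}$. For $k\ge0$ define
$$\mathcal N_k=\{0\}\cup\bigcup_{l=1}^{2^k}l\,U_{n_0+k},\qquad\bar{\mathcal N}_k=\tfrac12(\mathcal N_k+\mathcal N_k),\qquad D_k=\bar{\mathcal N}_k-\bar{\mathcal N}_{k-1},$$
where $\bar{\mathcal N}_{-1}=\{0\}$. Since $2^{n_0+k}=\kappa^22^k$, we have $|\mathcal N_k|\le4^{\kappa^22^k}$, and hence $|D_k|\le e^{5\kappa^22^k}$.

Let $l\ge1$ be an integer and $t\in lU_{\mathcal F}$. If $2^k\ge l$, then $\operatorname{dist}(t,\mathcal N_k)\le l\operatorname{dist}(t/l,U_{n_0+k})$. If $2^k<l$, then $\operatorname{dist}(t,\mathcal N_k)\le\|t\|\le l\rho$. Therefore
$$\sum_{k\ge0}\kappa2^{k/2}\operatorname{dist}(t,\mathcal N_k)\lesssim l^2\,\Gamma\qquad(t\in lU_{\mathcal F}).\tag{2}$$

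**Step 2: Bounded multipliers built from the trunk.** Let $V_k\subset[0,1]^m$ consist of the vectors $(\|\Pi g(y_i)\|)_{i\le m}$, where $g\in\mathcal G$ and $\Pi$ is an orthogonal projection of rank at most $2^k$. If $\zeta$ is a standard Gaussian vector in the range of $\Pi$, then
$$\|\Pi g(y_i)\|=\sqrt{\pi/2}\;\mathbb E|\langle\zeta,g(y_i)\rangle|,\qquad\mathbb E\|\zeta\|\le2^{k/2}.$$
So for all $c,\xi\in\mathbb R^m$,
$$\sup_{v\in V_k}\langle\xi,c\odot v\rangle\le\sqrt{\pi/2}\;2^{k/2}\sup_{t\in U_{\mathcal G}}\sum_i\xi_ic_i|t_i| .$$
By (T1) and Lemma 6.1, $w(c\odot V_k)\le\sqrt{\pi/2}\,\kappa2^{k/2}\|c\|$.

For integers $l\ge1$ put
$$Z_{k,l}=\big\{(e^{v_i^2/2}\sin z_i)_{i\le m}:z\in l2^{k/2}U_{\mathcal G},\ v\in V_k\big\}.$$
On $\mathbb R\times[0,1]$, the function $e^{v^2/2}\sin z$ is bounded by $\sqrt e$ and is $\sqrt e$-Lipschitz. Using (T1) and Lemma 6.1 again,
$$w(c\odot Z_{k,l})\le\sqrt e\,\big(l+\sqrt{\pi/2}\big)\kappa2^{k/2}\|c\|\le4l\kappa2^{k/2}\|c\| .$$

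Let $\Lambda=\Lambda(\xi)\in[0,\infty]$ be the least number such that
$$\langle\xi,d\odot s\rangle\le\Lambda\,l\kappa2^{k/2}\|d\|\qquad\text{for all }k\ge0,\ l\ge1,\ d\in D_k,\ s\in Z_{k,l}.\tag{3}$$
For fixed $k$, $l$ and $d$, the supremum of the left side over $s$ is a $\sqrt e\,\|d\|$-Lipschitz function of $\xi$. By (T2) and a union bound, for $u\ge10$,
$$\Pr(\Lambda>4+u)\le\sum_{k\ge0}\sum_{l\ge1}\exp\Big(\kappa^22^k\Big(5-\frac{u^2l^2}{2e}\Big)\Big)\le\sum_{k,l}e^{-2^kl^2u^2/8}\lesssim e^{-u^2/8}.$$
Hence $\mathbb E\Lambda\lesssim1$.

**Step 3: A martingale representation.** Fix $f$, $g$ and a finite-rank operator in singular value form,
$$A=\sum_{j\le p}\sigma_ju_j\otimes v_j,\qquad\sigma_1\ge\sigma_2\ge\cdots\ge0,\qquad\sum_j\sigma_j^2\le1 .$$
Put $f_{ij}=\langle u_j,f(x_i)\rangle$ and $g_{ij}=\langle v_j,g(y_i)\rangle$, and set $\sigma_j=f_{ij}=g_{ij}=0$ for $j>p$. The vector of predictions is $h_i=\sum_j\sigma_jf_{ij}g_{ij}$.

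Let $\gamma_1,\gamma_2,\dots$ be new independent standard Gaussians. For $0\le k\le\infty$ define $t^k,s^k\in\mathbb R^m$ by
$$t_i^k=\sum_{j\le2^k}\gamma_j\sigma_jf_{ij},\qquad s_i^k=\exp\Big(\frac12\sum_{j\le2^k}g_{ij}^2\Big)\sin\Big(\sum_{j\le2^k}\gamma_jg_{ij}\Big).$$
Both sequences are eventually constant.

The entry $s_i^k$ is the imaginary part of $\prod_{j\le2^k}\exp(\mathrm i\gamma_jg_{ij}+g_{ij}^2/2)$, a product of independent variables of mean one. Thus $s^k=\mathbb E[s^\infty\mid\gamma_1,\dots,\gamma_{2^k}]$. Gaussian integration by parts gives $\mathbb E[\gamma_js_i^\infty]=g_{ij}$, and so
$$h=\mathbb E_\gamma[t^\infty\odot s^\infty].\tag{4}$$

Let $L$ be the least positive integer with $\sum_{j\le r}\gamma_j^2\le L^2r$ for all $r\ge1$. Writing $X_k=2^{-k}\sum_{j\le2^k}\gamma_j^2$, we have
$$L\le1+\big(2\sup_kX_k\big)^{1/2},\qquad\mathbb E\sup_k(X_k-1)^2\le\sum_{k\ge0}2^{1-k}=4 .$$
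Hence $\mathbb EL^4\lesssim1$. Since $(\sigma_j)$ is nonincreasing, summation by parts gives $\sum_j\sigma_j^2\gamma_j^2\le L^2$. Therefore
$$t^\infty\in LU_{\mathcal F},\qquad s^k\in Z_{k,L}\quad(0\le k<\infty).\tag{5}$$

**Step 4: An adapted chain.** Let $\hat t^k$ be a point of $\bar{\mathcal N}_k$ nearest to $t^k$, with ties broken by a fixed rule. Set $t^{-1}=\hat t^{-1}=0$ and
$$e_k=\|t^k-\hat t^k\|,\qquad d^k=\hat t^k-\hat t^{k-1}\in D_k .$$
The increment $d^k$ depends only on $\gamma_1,\dots,\gamma_{2^k}$.

Reversing the signs of all $\gamma_j$ with $j>2^k$ preserves the law of $\gamma$ and the value of $L$, and it turns $t^\infty$ into $2t^k-t^\infty$. Since $t^k$ is the midpoint of these two vectors,
$$e_k\le\tfrac12\operatorname{dist}(t^\infty,\mathcal N_k)+\tfrac12\operatorname{dist}(2t^k-t^\infty,\mathcal N_k).$$
It follows that $\mathbb E[Le_k]\le\mathbb E[L\operatorname{dist}(t^\infty,\mathcal N_k)]$. By (2) and (5),
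$$\sum_{k\ge0}\kappa2^{k/2}\,\mathbb E[Le_k]\lesssim\Gamma\,\mathbb EL^3\lesssim\Gamma .\tag{6}$$

Next let $I_0=\{1\}$ and $I_k=\{2^{k-1}+1,\dots,2^k\}$ for $k\ge1$. Put $\bar\sigma_k=\max_{j\in I_k}\sigma_j$ and $\rho_k^2=\sum_i\sum_{j\in I_k}f_{ij}^2$. Then
$$\mathbb E\|t^k-t^{k-1}\|^2\le\bar\sigma_k^2\rho_k^2,\qquad\sum_k\rho_k^2\le\rho^2 .$$
For $k\ge1$, monotonicity gives $2^k\bar\sigma_k^2\le4\sum_{j\in I_{k-1}}\sigma_j^2$, so $\sum_k2^k\bar\sigma_k^2\le5$. Two applications of Cauchy–Schwarz yield
$$\sum_k2^{k/2}\,\mathbb E\big[L\|t^k-t^{k-1}\|\big]\lesssim\sum_k2^{k/2}\bar\sigma_k\rho_k\le\sqrt5\,\rho .$$
Combining this with (6) and $\|d^k\|\le\|t^k-t^{k-1}\|+e_k+e_{k-1}$, we obtain
$$\sum_{k\ge0}\kappa2^{k/2}\,\mathbb E\big[L\|d^k\|\big]\lesssim\Gamma .\tag{7}$$

**Step 5: Conclusion.** By (6), $\sum_kd^k$ converges to $t^\infty$ in $L^1$. Since $s^\infty$ is bounded, (4) and the martingale property give
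$$h=\sum_{k\ge0}\mathbb E_\gamma[d^k\odot s^\infty]=\sum_{k\ge0}\mathbb E_\gamma[d^k\odot s^k].$$
Now (3), (5) and (7) show that, for every $\xi$,
$$\langle\xi,h\rangle\le\Lambda(\xi)\sum_{k\ge0}\kappa2^{k/2}\,\mathbb E_\gamma\big[L\|d^k\|\big]\lesssim\Lambda(\xi)\,\Gamma .$$
The final bound does not depend on $f$, $g$ or $A$. The supremum of the left side over $A$ is $\|\sum_i\xi_if(x_i)\otimes g(y_i)\|_F$. Taking the supremum over $f$ and $g$, and using $\mathbb E\Lambda\lesssim1$, finishes the proof. ∎

## Appendix B: Proof of Proposition 6.3

### B.1 A Seminorm with Exact Contraction

Let $\Theta=\{\pm1\}^m$ carry the uniform measure. A *field* is a map $z:\Theta\to(\mathbb R^d)^m$, for some $d$. Functions on $\mathbb R^d$ act on a field by acting on each entry $z_i(\theta)$. With $\xi$ standard Gaussian in $\mathbb R^{dm}$, define
$$\omega(z)=\inf_{c:\Theta\to\mathbb R,\ \mathbb Ec=0}\ \mathbb E_\xi\max_\theta\big(\langle\xi,z(\theta)\rangle-c(\theta)\big),$$
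$$\beta(z)=\inf_{z'}\Big[\mathbb E_\theta\sum_i\|z_i(\theta)-z_i'(\theta)\|+\omega(z')\Big].$$

**Lemma B.1.**

1. *For each $d$, $\beta$ is a seminorm. In particular it satisfies Jensen's inequality.*
2. *If $\varphi$ is $\lambda$-Lipschitz on the set of entries of $z$, with values in a Euclidean space, then $\beta(\varphi(z))\le\lambda\beta(z)$.*
3. *For $d=1$, $|\mathbb E\langle\epsilon,z(\epsilon)\rangle|\le\sqrt{\pi/2}\,\beta(z)$.*
4. *If $z(\theta)\in r(\theta)U$ with $r\ge0$, then $\beta(z)\lesssim(\mathbb Er^2)^{1/2}\,b(U)$.*

*Proof.* (1) A maximum over $\theta$ dominates the average, so $\omega\ge0$. Homogeneity and subadditivity follow by scaling and adding the offsets $c$, and from the symmetry of $\xi$. So $\omega$ is a seminorm, and $\beta$ is the infimal convolution of two seminorms.

(2) Extend $\varphi$ to $\mathbb R^d$ by Kirszbraun's theorem. Given $z'$, use $\varphi(z')$ in the definition of $\beta(\varphi(z))$. Both terms are multiplied by at most $\lambda$, the second by (T1).

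(3) Evaluate the maximum defining $\omega(z')$ at $\theta=\operatorname{sign}\xi$. This gives $\omega(z')\ge\sqrt{2/\pi}\,\mathbb E\langle\epsilon,z'(\epsilon)\rangle$. The contribution of $z-z'$ is at most its expected $\ell_1$ norm. Apply the same argument to $-z$.

(4) Take $U\subset U'+U''$ from (T4). After discarding unused points, $U''\subset U-U'$. By Khintchine's inequality the radius of $U$, and hence that of $U''$, is $\lesssim b(U)$. By (T2), $X=\sup_{t\in U''}\langle\xi,t\rangle$ satisfies $\mathbb EX^2\lesssim b(U)^2$.

Write $z=r\,(t'+t'')$ with $t'(\theta)\in U'$ and $t''(\theta)\in U''$, and take $z'=rt''$. The $\ell_1$ term is $\lesssim b(U)\,\mathbb Er$. For $u>0$, the offset $c=u(r^2-\mathbb Er^2)$ gives
$$\omega(z')\le\frac{\mathbb EX^2}{4u}+u\,\mathbb Er^2 .$$
Optimizing over $u$ proves the claim. ∎

Parts 1 and 2 also show that $\beta$ is subadditive under concatenation of fields.

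From now on we suppress $i$ and $\theta$, and write
$$\alpha_k=\|z^k\|^2,\qquad\delta_k^2=4^{-k}\,\mathbb E_\theta\,p_k .$$
Then $\sum_k\alpha_k\le1$ and $\sum_k\delta_k^2\le5$. By part 3 of the lemma, it suffices to prove
$$\beta\Big(\sum_k2^{-k}\alpha_k\Big)\lesssim b(U)\log(J+2).\tag{8}$$

Let $\gamma^0,\dots,\gamma^J$ be independent standard Gaussian vectors of dimension $\max_{k,\theta}p_k$. In $\langle\gamma^k,z^k\rangle$, only the first $p_k$ coordinates are used.

### B.2 Extracting All Scales

**Lemma B.2.** *For fixed numbers $W_0,\dots,W_J\ge0$, put $Q_k=\sum_{j\le k}W_j\alpha_j$ and $Q_{-1}=0$. The $\mathbb R^{J+1}$-valued field $E^W$ with coordinates $E_k=2^{-k}e^{-Q_k/2}$ satisfies*
$$\beta(E^W)\lesssim b(U)\Big(\sum_k\delta_k^2W_k\Big)^{1/2}.$$

*Proof.* Let $t_k=\sum_{j=k}^J2^{-j}\sqrt{W_j}\,\langle\gamma^j,z^j\rangle$, with $t_{J+1}=0$. Condition 3 and Lemma B.1(4) give
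$$\mathbb E_\gamma\beta(t_0)\lesssim b(U)\Big(\sum_k\delta_k^2W_k\Big)^{1/2}.$$

Identify $\mathbb C$ with $\mathbb R^2$, and for $0\le k\le J+1$ define
$$\zeta_k=2^{-k}e^{-Q_{k-1}/2}\,e^{\mathrm i2^kt_k},\qquad\Xi_k=\Big(\zeta_k,\ \tfrac{\sqrt3}2E_{k-1},\dots,\tfrac{\sqrt3}2E_0\Big).$$
Since $\Xi_0=e^{\mathrm it_0}$, we have $\beta(\Xi_0)\le\beta(t_0)$. Averaging $\Xi_k$ over $\gamma^k$ changes only its first component, which becomes $E_ke^{\mathrm i2^kt_{k+1}}$.

Consider the map from the plane to a cone given by
$$re^{\mathrm i\phi}\mapsto\Big(\tfrac r2e^{2\mathrm i\phi},\ \tfrac{\sqrt3}2r\Big).$$
It is $1$-Lipschitz, because the squared distance between two images is
$$(r-r')^2+rr'\sin^2(\phi-\phi')\le(r-r')^2+4rr'\sin^2\tfrac{\phi-\phi'}2=|re^{\mathrm i\phi}-r'e^{\mathrm i\phi'}|^2 .$$
It sends $E_ke^{\mathrm i2^kt_{k+1}}$ to $(\zeta_{k+1},\frac{\sqrt3}2E_k)$. Hence
$$\beta(\Xi_{k+1})\le\beta(\mathbb E_{\gamma^k}\Xi_k)\le\mathbb E_{\gamma^k}\beta(\Xi_k).$$
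Iterating, and finally dropping the component $\zeta_{J+1}$, gives $\frac{\sqrt3}2\beta(E^W)\le\mathbb E_\gamma\beta(t_0)$. ∎

We record two consequences. First, for all weights,
$$2^{-k}\min\{Q_k,5\}\ \text{ is a }2e^{5/2}\text{-Lipschitz function of }E_k .\tag{9}$$

Second, take $W\equiv1$. Then $Q_k\le1$ and $2^{-k}\alpha_k=2^{-k}Q_k-\frac12\,2^{-(k-1)}Q_{k-1}$. By (9), the field $O=(2^{-k}\alpha_k)_{k\le J}$ is a Lipschitz function of $E^W$ with a universal constant, and so
$$\beta(O)\lesssim b(U).\tag{10}$$

### B.3 Recombining the Scales

For $s\ge0$ let
$$\tau(s)=\min\{s,(2-s)_+\},\qquad\chi(s)=\tau(s)-\tfrac12\tau(2s).$$
The function $\chi$ is $2$-Lipschitz, takes values in $[0,1]$, and vanishes outside $(\frac12,2)$.

**Lemma B.3.** *For every integer $n\ge1$, we have $\beta\big(\sum_k2^{-k}\chi(n\alpha_k)/n\big)\lesssim b(U)$.*

*Proof.* Choose the weights $W_k$ independently, equal to $n$ with probability $1/n$ and to $0$ otherwise. Let $\eta(s)=\min\{1,(3-s)_+\}$ and $\pi_k=\mathbb E_W\,\eta(Q_{k-1})$. Since $\mathbb E_WQ_{k-1}\le1$, Markov's inequality gives $\pi_k\ge\frac12$. Define
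$$Y^W=\sum_k2^{-k}\,\frac{\chi(Q_k-Q_{k-1})\,\eta(Q_{k-1})}{\pi_k}.$$
By the independence of $W_k$ and $Q_{k-1}$,
$$\mathbb E_WY^W=\sum_k2^{-k}\chi(n\alpha_k)/n .$$

Fix $W$. We claim that $Y^W$ is a Lipschitz function of $(E^W,O)$, with a universal constant. Compare any two entries $(i,\theta)$ and $(i',\theta')$, marking the second with primes.

- The numerator $\chi(Q_k-Q_{k-1})\eta(Q_{k-1})$ lies in $[0,1]$ and is Lipschitz in its two arguments. It is unchanged when both arguments are truncated at $5$. By (9), $2^{-k}$ times the numerator changes by $\lesssim\|E^W-(E^W)'\|$.
- Since $\eta$ is $1$-Lipschitz and $\mathbb EW_j=1$, we have $|\pi_k-\pi_k'|\le\sum_{j<k}|\alpha_j-\alpha_j'|$. Therefore
$$2^{-k}\Big|\frac1{\pi_k}-\frac1{\pi_k'}\Big|\le4\sum_{j<k}2^{j-k}|O_j-O_j'|\le4\|O-O'\| .$$
- A nonzero summand requires $Q_{k-1}<3$ and $Q_k-Q_{k-1}>\frac12$. So each entry has at most six nonzero summands, and at most twelve summands differ between the two entries.

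These three observations prove the claim. Lemma B.1(2), Lemma B.2 and (10) now give
$$\beta(Y^W)\lesssim b(U)\Big[1+\Big(\sum_k\delta_k^2W_k\Big)^{1/2}\Big].$$
Average over $W$, using Jensen's inequality, $\mathbb EW_k=1$ and $\sum_k\delta_k^2\le5$. ∎

To finish, let $r_0=\lceil\log_2(J+1)\rceil$. For $\alpha\in[0,1]$, telescoping gives
$$\alpha=\sum_{r=0}^{r_0-1}2^{-r}\chi(2^r\alpha)+2^{-r_0}\tau(2^{r_0}\alpha).$$
Substitute this into the left side of (8). By Lemma B.3, the first $r_0$ terms contribute $\lesssim r_0\,b(U)$.

The last term vanishes for $\alpha\ge2^{1-r_0}$. As a function of $\sqrt\alpha$, it is therefore $3/\sqrt{J+1}$-Lipschitz. Moreover $\sqrt{\alpha_k}=\sqrt{\pi/2}\;\mathbb E_\gamma|\langle\gamma^k,z^k\rangle|$, so condition 3 and Lemma B.1 give $\beta(2^{-k}\sqrt{\alpha_k})\lesssim\delta_k\,b(U)$. The last term thus contributes at most a constant times
$$\frac{b(U)}{\sqrt{J+1}}\sum_{k=0}^J\delta_k\le\sqrt5\,b(U).$$
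This proves (8), and with it Proposition 6.3. ∎
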